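# Attention-Only Transformers Learn Variable-Order Markov Chains at the Fixed-Order Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the feed-forward layers can be removed from transformers that learn variable-order Markov chains (VOMCs) in context. For alphabet size $A$ and maximum order $D$, context-tree weighting (CTW) pays for the leaves of the true context tree, while a fixed-order estimator pays for all $A^D$ contexts. We prove that after $n$ tokens, every constant-depth attention-only network with width and weights $n^{o(1)}$ has excess loss at least $(1-o(1))(A-1)A^D/(2n)$, which is the fixed-order loss. The same holds with smooth feed-forward activations such as GELU. On sources with transition probabilities bounded away from zero, two layers with ReLU and logarithmic weights attain the optimal constant. Attention-only networks of size $B\ge4\ln n$ need depth $\Theta(1+\log n/\log B)$ to do so. The reason is that exploiting a small tree is a form of superefficiency, which requires the mean prediction to bend sharply as a function of the source. We determine the optimal loss as a function of this curvature and show that it has $D$ phase transitions.

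## 1 INTRODUCTION

Markov chains are a useful test of in-context learning (ICL), because the best possible predictor is known. For fixed-order Markov chains (FOMCs), two attention layers suffice to compute the empirical transition probabilities (Edelman et al., 2024; Nichani et al., 2024). A VOMC adds a structural task: the learner must find which contexts share a next-token distribution and pool their data. CTW (Willems et al., 1995) does this optimally under a natural prior.

Zhou, Tian, and Diggavi (2026) constructed transformers that imitate CTW. Their construction relies on ReLU feed-forward (FF) layers, and their trained attention-only networks fell clearly short of CTW. This leaves open whether a better construction, or better training, could remove the FF layers. The question is not settled by appealing to linearity. Softmax attention is itself nonlinear, and it can already interpolate between $n$-gram estimates of different orders (D'Angelo et al., 2026).

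We show that, to first order, shallow attention-only networks with moderate weights gain nothing from the tree structure. Consider $A$ sibling contexts. If their next-token distributions coincide, a good predictor pools their data. If the distributions differ slightly, it must stop pooling, or it will be biased. Its mean prediction must therefore change slope within a short distance in parameter space. A ReLU can do this with weights of order one. We prove that a composition of a few smooth maps and softmax layers cannot.

The proof must allow attention scores of order $\ln n$, since the standard FOMC construction uses them. At that scale a head can concentrate on a single token, so the output need not be a stable function of the input. We handle this by writing the network as an average of shallow Boolean circuits.

**Main Contributions.**

1. We prove a lower bound, with the exact constant, for attention-only and other smooth transformers on VOMCs (Theorem 1).
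2. We give matching constructions. They separate ReLU from smooth activations and determine the depth that attention-only networks need (Theorem 2).
3. We characterize how much of the tree structure any predictor of given curvature can exploit (Theorem 3), and we bound the curvature of smooth transformers (Theorem 4).

Related work is discussed in Appendix A, and the proofs are in Appendix B.

**Notation:** The alphabet $\mathcal A$ has size $A\ge2$, and $D\ge1$. We write $|\cdot|$ for cardinality, string length, or Euclidean norm, and $t_+=\max(t,0)$. Asymptotics are in $n$. Constants may depend on $A$, $D$, the prior, and the margin $\epsilon$ below, unless they are called absolute.

## 2 PRELIMINARIES

**Variable-order Markov Chains.** A source is a family $\theta=(\theta_u)_{u\in\mathcal A^D}$ of distributions on $\mathcal A$. Starting from a fixed initial context, each symbol is drawn from $\theta_u$, where $u$ consists of the preceding $D$ symbols.

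A context tree $T$ is a full $A$-ary tree of depth at most $D$, in which the children of a string $s$ are the strings $as$ for $a\in\mathcal A$. Each $u$ has exactly one suffix in the leaf set $\mathcal L(T)$. Let $\Theta_T$ be the set of sources for which $\theta_u$ depends only on that suffix. It has dimension $(A-1)|\mathcal L(T)|$.

Under the CTW prior, each node of depth less than $D$ becomes a leaf with probability $\lambda\in(0,1)$, and the leaves receive independent Dirichlet distributions. We use only two properties: every tree has positive probability, and the density on $\Theta_T$ is continuous and positive in the interior.

**Excess Loss.** For $0\le\epsilon<1/A$, let $\Theta^\epsilon$ be the set of sources whose transition probabilities are all at least $\epsilon$. A predictor $f$ maps $x_1^n$ to a distribution on $\mathcal A$. Its excess loss is
$$R_n^\epsilon(f)=\mathbb E\Big[\mathrm{KL}\big(\theta_{x_{n-D+1}^n}\,\big\|\,f(x_1^n)\big)\,\mathbf 1\{\theta\in\Theta^\epsilon\}\Big],$$
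averaged over the prior and the sequence. Thus $R_n^0$ is the usual excess cross-entropy at position $n$.

Let $T^{+j}$ be obtained by replacing each leaf $s$ of $T$ by a complete subtree of height $\min(j,D-|s|)$. Define
$$C_j^\epsilon=\frac{A-1}{2}\,\mathbb E\big[|\mathcal L(T^{+j})|\,\mathbf 1\{\theta\in\Theta^\epsilon\}\big],\qquad 0\le j\le D.$$
These constants increase strictly with $j$. The smallest, $C_0^\epsilon$, corresponds to knowing the tree, and the largest, $C_D^\epsilon$, to ignoring it. In particular, $C_D^0=(A-1)A^D/2$.

In the experiments of Zhou et al. ($A=3$, $D=5$, $\lambda=0.15$), we have $C_0^0\approx118$ and $C_D^0=243$. If $A(1-\lambda)<1$, the ratio $C_D^0/C_0^0$ grows like $A^D$.

**Smooth Transformers.** Call a map *$B$-smooth on a set $S\subset\mathbb R^k$* if it extends holomorphically to the $1/B$-neighborhood of $S$ in $(\mathbb C^k,\|\cdot\|_\infty)$, with every output coordinate bounded by $B$ there.

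For $B\ge2$, a *smooth $(L,B)$-transformer* has $L$ layers, dimension at most $B$, and at most $B$ heads per layer. Position $0$ holds a start token. The initial state $h_i$ is any function of $(i,x_i)$ with entries in $[-B,B]$. Each head computes
$$a_i=\frac{\sum_{j\le i}\exp(\beta_{ij}+h_i^\top W_{ij}h_j)\,h_j}{\sum_{j\le i}\exp(\beta_{ij}+h_i^\top W_{ij}h_j)}.\tag{1}$$
The entries of $W_{ij}$ are bounded by $B$. The positional biases $\beta_{ij}\in[-\infty,\infty)$ are unrestricted, provided each row has a finite entry.

The next state is $\phi_i(h_i,a_i^{1},a_i^{2},\dots)$, where the superscript indexes the heads. A readout maps the final state at position $n$ to a distribution. Each $\phi_i$, and the readout, must be $B$-smooth on the set of arguments it can receive. The network is *attention-only* if the maps $\phi_i$ are linear. All parameters may depend on $n$, and arithmetic is exact.

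Value matrices and residual connections are absorbed in $\phi_i$. The definition covers softmax readouts, GELU, SiLU, tanh, gated products, and layer normalization with stabilizer at least $1/B$. Each of these is $B^{O(1)}$-smooth when its width, weights, and arguments are bounded by $B$. At constant depth, bounding the widths, weights, and embeddings by $B$ bounds all states by $B^{O(1)}$. ReLU and unstabilized normalization are not covered.

## 3 IN-CONTEXT LEARNING OF VOMCS

**Insufficiency of Smooth Networks.** Our main result applies to every choice of parameters, however they are trained.

**Theorem 1.** *There is $c=c(A,D)>0$ with the following property. If $f_n$ is a smooth $(L_n,B_n)$-transformer and $L_n\ln(B_n\ln n)\le c\ln n$, then*
$$\liminf_{n\to\infty}nR_n^\epsilon(f_n)\ge C_D^\epsilon\qquad\text{for every }0\le\epsilon<1/A.$$
*In particular, $R_n^0(f_n)\ge(1-o(1))(A-1)A^D/(2n)$.*

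The theorem also bounds the training objective, which sums the loss over a context window of length $N$. Suppose $L\ln(B\ln N)=o(\ln N)$. Applying Theorem 1 at the positions $n\ge N^\eta$ and letting $\eta\downarrow0$ gives
$$\sum_{n<N}R_n^0\ge(C_D^0-o(1))\ln N.$$
For the usual Dirichlet parameter $1/2$, the classical redundancy bound for CTW makes the same sum at most $C_0^0\ln N+O(1)$. The gap to CTW therefore diverges.

**Matching Constructions.** The constant in Theorem 1 is exact, smoothness is needed, and the depth condition has the right order.

**Theorem 2.** *Fix $0<\epsilon<1/A$. For large $n$ there are transformers $f_n$, with dimension and number of heads independent of $n$, of each of the following kinds.*

*(a) Two attention-only layers with weights $O(\ln n)$, and $nR_n^\epsilon(f_n)\to C_D^\epsilon$.*

*(b) Two attention layers with weights $O(\ln n)$, followed by a constant-size ReLU network with bounded weights, and $nR_n^\epsilon(f_n)\to C_0^\epsilon$.*

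*(c) For any $B_n\ge4\ln n$, an attention-only $(L_n,B_n)$-transformer with $L_n=O(1+\ln n/\ln B_n)$, and $nR_n^\epsilon(f_n)\to C_0^\epsilon$.*

No predictor improves on $C_0^\epsilon$, by Theorem 3 below. Thus, for $B\ge4\ln n$, the least attention-only depth that attains the optimal constant is $\Theta(1+\ln n/\ln B)$. At polylogarithmic size, one small ReLU network does the work of $\Theta(\ln n/\ln\ln n)$ attention layers.

## 4 THEORETICAL INTERPRETATIONS

### 4.1 Structure Learning Requires Curvature

Let $E_s$ be the event that $x_1^n$ ends in $s$. Define the *curvature* of a predictor by
$$\kappa_\epsilon(f)=\max_{u\in\mathcal A^D,\ a\in\mathcal A}\ \sup_{\theta\in\Theta^\epsilon}\big\|\nabla_\theta^2\,\mathbb E_\theta[f_a(x_1^n)\mathbf 1_{E_u}]\big\|,$$
where derivatives are taken in directions that preserve the row sums of $\theta$. Set
$$\gamma_j=\frac1{2+j(A-1)^2},\qquad 1\le j\le D.$$

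**Theorem 3.** *Fix $0<\epsilon<1/A$.*

*(i) Every sequence of predictors satisfies $\liminf nR_n^\epsilon(f_n)\ge C_0^\epsilon$. If $1\le j\le D$ and $\kappa_\epsilon(f_n)=o(n^{\gamma_j})$, then $\liminf nR_n^\epsilon(f_n)\ge C_j^\epsilon$.*

*(ii) If $0\le j<D$ and $\gamma>\gamma_{j+1}$, there are predictors with $\kappa_\epsilon(f_n)=o(n^\gamma)$ and $nR_n^\epsilon(f_n)\to C_j^\epsilon$.*

The best constant at curvature $n^\gamma$ is therefore a staircase in $\gamma$. Its first row is attained by Theorem 2(a), whose curvature is bounded in Theorem 4.

| Curvature exponent | Best constant |
|---|---|
| $0<\gamma<\gamma_D$ | $C_D^\epsilon$ |
| $\gamma_{j+1}<\gamma<\gamma_j$ | $C_j^\epsilon$ |
| $\gamma>\gamma_1$ | $C_0^\epsilon$ |

To see where the exponents come from, split $j$ more nodes along one path below a leaf of $T$. This adds $j(A-1)^2$ parameters. A predictor that ignores these splits on $\Theta_T$ remains biased up to distance about $\delta=1/\kappa_\epsilon$ from $\Theta_T$. That region has prior mass of order $\delta^{j(A-1)^2}$, and the squared bias there is of order $\delta^2$. The product is comparable to $1/n$ when $\delta=n^{-\gamma_j}$.

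### 4.2 Smooth Transformers Have Small Curvature

**Theorem 4.** *There is an absolute constant $K$ such that, for $0<\epsilon<1/A$ and $n\ge n_0(A,D,\epsilon)$, every smooth $(L,B)$-transformer $f$ satisfies*
$$\kappa_\epsilon(f)\le(B\ln n)^{KL}.$$

A softmax head is the expectation of a head that selects one random position. A smooth function of an expectation can be estimated from few samples with negligible bias. Alternating these two facts expresses the network, up to negligible error, as an average of Boolean circuits of depth $O(L)$. Curvature is controlled by second-level Fourier coefficients, which are small for such circuits (Tal, 2017).

*Proof of Theorem 1.* Take $c=\gamma_D/(2K)$. For $\epsilon>0$, Theorem 4 gives $\kappa_\epsilon(f_n)\le n^{\gamma_D/2}$, so Theorem 3(i) applies with $j=D$. For $\epsilon=0$, use $R_n^0\ge R_n^{\epsilon'}$ and let $\epsilon'\downarrow0$. ∎

### 4.3 Interpretation via Constructions

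Let $q_l$ be the empirical next-token distribution for the current suffix of length $l$. The first two layers of Zhou et al. collect these vectors. The fixed-order estimate is the telescoping sum
$$q_D=q_0+\sum_{l=1}^D(q_l-q_{l-1}).$$
Our ReLU network deletes increments that are small enough to be noise and leaves larger ones unchanged. The threshold is about $n^{-1/2}$, but it enters only as a bias, so the weights stay bounded. The attention-only construction must instead amplify the increments to constant scale, gaining a factor of order $B$ per layer.

## 5 CONCLUSION

At constant depth and subpolynomial size, the ReLU layers in transformer constructions for CTW can be neither removed nor replaced by smooth ones. Doing so loses the entire first-order benefit of the variable-order model.

Our results are asymptotic for fixed $A$ and $D$, and the exponent $c$ is small. They do not predict the size of the gap at the context lengths used in experiments. The lower bound holds for the full CTW prior, while our constructions are analyzed on $\Theta^\epsilon$ for each fixed $\epsilon>0$. A finite-sample version with growing $D$ remains open.

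# Supplementary Materials

## A Related Work

The closest work is Zhou et al. (2026), which supplies the problem, the empirical observation about attention-only networks, and the first two layers of our constructions. Constructions for FOMCs appear in Edelman et al. (2024), Nichani et al. (2024), and Rajaraman et al. (2024). D'Angelo et al. (2026) show that two attention-only layers implement additive smoothing and interpolation across orders. Within the size range of Theorem 1, such interpolation cannot improve the fixed-order constant under the CTW prior. Feder and Urbanke (2026) argue that attention collects statistics while the FF network learns the estimator. Our results give a setting in which this division of work is provably useful.

Hahn and Rofin (2024) bound the first-order sensitivity of transformers, with constants exponential in the attention norms. Bounds based on Lipschitz constants treat ReLU and smooth activations alike. Theorem 4 is a second-order statement, and it fails for ReLU by Theorems 2(b) and 3(i).

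Hao et al. (2022) simulate unique hard attention by shallow circuits. We combine that idea with the Gumbel-max identity and with nearly unbiased estimation of analytic functions, as in Bernoulli factories (Nacu and Peres, 2005). Second-level Fourier coefficients were used to control the mean of a circuit by Raz and Tal (2019). The simulation of a SiLU neuron by an attention head is due to Huben and Morris (2023).

That superefficiency has a cost at nearby parameters goes back to Hodges and Le Cam (1953); see also Brown and Low (1996) and Leeb and Pötscher (2008). Theorem 3 weighs this cost against the prior mass of neighboring trees. Its unconditional bound $C_0^\epsilon$ is a standard van Trees argument (Gill and Levit, 1995). Pruning contexts by a threshold goes back to Rissanen (1983), and our threshold function is the firm shrinkage of Gao and Bruce (1997).

## B Proofs of the Theorems

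Throughout, $\epsilon>0$ is fixed and estimates are uniform over $\theta\in\Theta^\epsilon$.

### B.1 Facts About the Source

Let $\mu(s)\ge\epsilon^{|s|}$ be the stationary probability of the string $s$. Let $n_s(a)$ count the times $1\le i\le n$ at which $x_i=a$ follows $s$. Put $n_s=\sum_an_s(a)$ and $q_s(a)=n_s(a)/n_s$. The chain of contexts satisfies Doeblin's condition in $D$ steps, which gives three facts.

**(M1)** $\mathbb P_\theta(E_s)\to\mu(s)$ for $|s|\le D$, and the first two derivatives of $\mathbb P_\theta(E_s)$ are bounded uniformly in $n$.

Indeed, let $Q$ be the transition matrix and $V$ a perturbation of it. The $r$-th derivative of $Q^n$ is $r!$ times the sum of $Q^{i_0}VQ^{i_1}\cdots VQ^{i_r}$ over $i_0+\dots+i_r=n-r$. Since $V$ annihilates constants, $\|VQ^i\|$ decays geometrically, so this sum is bounded.

**(M2)** Let $G$ be the event that $|n_s(a)/n-\mu(sa)|\le\ln n/\sqrt n$ for all $a$ and all $|s|\le D$. Then $\mathbb P_\theta(G^c)=n^{-\omega(1)}$.

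This follows from Hoeffding's inequality for uniformly ergodic chains (Glynn and Ormoneit, 2002), which bounds the probability of a deviation $t$ by $Ce^{-nt^2/C}$.

**(M3)** Suppose $\theta_u=p$ for every $u$ ending in $w$, and put $M_a=n_w(a)-p_an_w$. Then $M_a=O(\sqrt n\ln n)$ on $G$, and
$$\mathbb E_\theta[M_a^2\mathbf 1_{E_w}]=n\mu(w)^2p_a(1-p_a)+o(n).$$

The first claim follows from $\mu(wa)=\mu(w)p_a$. For the second, $M_a$ is a martingale with bounded increments and variance $n\mu(w)p_a(1-p_a)+o(n)$. Deleting its last $\lceil\ln^2n\rceil$ increments changes the left side by $o(n)$. Given the earlier symbols, $E_w$ has probability $\mu(w)+o(1)$.

### B.2 The Lower Bound: Proof of Theorem 3(i)

Fix $j\in\{0,\dots,D\}$. Passing to a subsequence, we may assume that $R_n^\epsilon(f)=O(1/n)$, where $f=f_n$.

Fix a tree $T$ and a leaf $w$ of $T^{+j}$. Let $T'$ be the smallest tree containing $T$ and the node $w$. It is obtained by at most $j$ splits and has $w$ as a leaf. Each split adds $(A-1)^2$ parameters, so $\Theta_T$ has codimension $d\le j(A-1)^2$ in $\Theta_{T'}$.

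For $\theta\in\Theta_{T'}$, let $p$ be the distribution at $w$, and define the bias
$$b(\theta)=\mathbb E_\theta[(f-p)\mathbf 1_{E_w}].$$
By Jensen's and Pinsker's inequalities, $|b(\theta)|^2\le2\,\mathbb E_\theta[\mathrm{KL}(p\|f)\mathbf 1_{E_w}]$. The prior density on $\Theta_{T'}\cap\Theta^\epsilon$ is bounded below, so
$$\int_{\Theta_{T'}\cap\Theta^\epsilon}|b|^2=O(1/n).\tag{2}$$

**Step 1: an information inequality.** Let $v_a$ be the direction that moves $p$ by $p_a(e_a-p)$ and fixes the other leaves of $T'$, where $e_a$ is the point mass at $a$. The derivative of the log-likelihood in this direction is $M_a$. Hence
$$\mathbb E_\theta[(f_a-p_a)M_a\mathbf 1_{E_w}]=p_a(1-p_a)\mathbb P_\theta(E_w)+\partial_{v_a}b_a.\tag{3}$$

For $|z_a|<1$, apply $\ln t\ge1-1/t$ at $t=p_a/(f_a(1-z_a))$ and average over $a\sim p$. This gives
$$\mathrm{KL}(p\|f)\ge\sum_a(f_a-p_a)z_a+\sum_ap_a\big(z_a+\ln(1-z_a)\big).$$
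On $G$, take $z_a=M_a/(n\mu(w)p_a)=o(1)$. Then $z_a+\ln(1-z_a)=-(1+o(1))z_a^2/2$.

Multiply by $n\mathbf 1_{E_w\cap G}$ and take expectations. By (M2), removing $\mathbf 1_G$ from the resulting linear and quadratic terms costs $o(1)$. By (3) and (M1), the linear term equals $A-1+o(1)$ plus the terms involving $\partial_{v_a}b_a$. By (M3), the quadratic term equals $-(A-1)/2+o(1)$. Therefore
$$n\,\mathbb E_\theta[\mathrm{KL}(p\|f)\mathbf 1_{E_w}]\ge\frac{A-1}2+\sum_a\frac{\partial_{v_a}b_a(\theta)}{\mu(w)p_a}-o(1).\tag{4}$$

**Step 2: the bias derivative is negligible on $\Theta_T$.** Let $\omega\ge0$ be a smooth function on $\Theta_T$ that is bounded by the prior density given $T$. Assume its support $S$ is compact and lies in the relative interior of $\Theta_T\cap\Theta^\epsilon$. We claim that the sum in (4), integrated against $\omega$, tends to zero.

If $j=0$, then $T'=T$ and $v_a$ is tangent to $\Theta_T$. Integrating by parts bounds the integral by a constant times $\int_S|b|$, which tends to zero by (2).

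Suppose $j\ge1$. By (M1), the Hessian of $b$ is $O(\kappa)$, where $\kappa=1+\kappa_\epsilon(f)$. For $\theta\in S$, small $\delta$, and $y$ tangent to $\Theta_{T'}$ with $|y|\le\delta$, Taylor's theorem gives
$$2|\nabla b(\theta)y|\le|b(\theta+y)|+|b(\theta-y)|+O(\kappa\delta^2).$$
Square this, average over the ball $|y|\le\delta$, and integrate over $S$. The ball has volume of order $\delta^{\dim\Theta_{T'}}$. The part of $S$ within distance $\delta$ of any given point has measure $O(\delta^{\dim\Theta_T})$. Using (2), we obtain
$$\int_S\|\nabla b\|^2=O\Big(\frac1{n\delta^{2+d}}+\kappa^2\delta^2\Big).$$
Choose $\delta=(\kappa n^{\gamma_j})^{-1/2}$. Since $\kappa=o(n^{\gamma_j})$, we have $\kappa\delta\to0$ and $\delta n^{\gamma_j}\to\infty$. As $2+d\le1/\gamma_j$, both terms tend to zero. This proves the claim.

**Step 3: summation.** The events $E_w$, for $w\in\mathcal L(T^{+j})$, partition the sample space. On $E_w$, the true next-token distribution is $p$. Sum (4) over $w$ and integrate against $\omega$. Then let $n\to\infty$, let $\omega$ increase to the prior density on the relative interior of $\Theta_T\cap\Theta^\epsilon$, and average over $T$. This gives $\liminf nR_n^\epsilon\ge C_j^\epsilon$. ∎

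### B.3 The Curvature Bound: Proof of Theorem 4

#### B.3.1 From curvature to Fourier coefficients

For $F:\{\pm1\}^n\to\mathbb R$, write $\widehat F(S)=\mathbb E[F(\xi)\prod_{i\in S}\xi_i]$ for uniform $\xi$, and put $\Lambda_2(F)=\sum_{|S|=2}|\widehat F(S)|$. Let $k=\lceil\ln^2n\rceil$. Call a map $X:\{\pm1\}^n\to\mathcal A^n$ *local* if each $X_i$ depends only on the coordinates $\xi_r$ with $i-k<r\le i$.

**Lemma 5.** *For every $F:\mathcal A^n\to[0,1]$ and $\theta\in\Theta^\epsilon$,*
$$\|\nabla^2_\theta\mathbb E_\theta F\|=O\Big(1+\max_{X\text{ local}}\Lambda_2(F\circ X)\Big).$$

*Proof.* Let $v$ have zero row sums and entries bounded by $\epsilon/2$. Given $\xi$, generate each symbol as follows. With probability $A\epsilon/2$, take a *free* step and draw the symbol uniformly. Otherwise, at time $i$ in context $u$, draw it from
$$\frac{\theta_u+\xi_iv_u-\epsilon/2}{1-A\epsilon/2}$$
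by inverting an independent uniform variable.

Fixing all the auxiliary randomness defines a map $X(\xi)$. With probability $1-n^{-\omega(1)}$, every window of $k$ steps contains $D$ consecutive free steps, and then $X$ is local.

If the $\xi_i$ are independent with mean $t$, the sequence has law $\mathbb P_{\theta+tv}$. Thus
$$\mathbb E_{\theta+tv}F=\mathbb E_X\sum_S\widehat{F\circ X}(S)\,t^{|S|}.$$
Differentiate twice at $t=0$. Nonlocal maps contribute $o(1)$, since always $\Lambda_2(F\circ X)\le n^2$. ∎

We use the following theorem of Tal (2017). There is an absolute constant $c_0$ such that a Boolean function $F$ computed by an unbounded fan-in AND/OR/NOT circuit of depth $d$ and size at most $s$, where $s\ge2$, satisfies
$$\Lambda_2(F)\le(c_0\log s)^{2d}.\tag{5}$$

#### B.3.2 Sampling a smooth map

Lemma 5 always gives $\kappa_\epsilon=O(n^2)$. We may therefore assume $B\le n$ and $L\le\ln n$. Fix a local map $X$, so that all states of the transformer are functions of $\xi$.

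Put $\tau=\lceil\ln^3n\rceil$. Write $\mathrm{poly}$ for a quantity at most $(B\ln n)^{O(1)}$, with an absolute exponent.

A *sampler* is a random Boolean circuit $H$ with input $\xi$. Its output encodes a vector of dimension poly, whose entries are multiples of $2^{-\tau}$ bounded by poly. It has *error $\eta$ for $y$ at $\xi$* if $\|\mathbb EH(\xi)-y\|_\infty\le\eta$, where the expectation is over the circuit. Every function of poly many bits has a constant-depth circuit of size $2^{\mathrm{poly}}$. We can therefore apply an arbitrary function to poly many sampler outputs at a cost of $O(1)$ in depth.

**Lemma 6.** *Let $\phi$ be $P$-smooth on $S$, where $P\ge1$ and the dimensions are poly, and let $H$ be a sampler. There is a sampler $H'$, bounded by $2P$ and computed from poly many independent copies of $H$, with the following property. Whenever $H$ has error $\eta\le1/(200P)$ for some $y\in S$ at $\xi$, the sampler $H'$ has error $\mathrm{poly}\cdot(\eta+2^{-\tau})$ for $\phi(y)$ at $\xi$.*

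*Proof.* Let $Y_0,\dots,Y_\tau$ be independent averages of poly many copies of $H(\xi)$. By Hoeffding's inequality, enough copies ensure that each satisfies $\|Y_r-y\|_\infty\le1/(100P)$, except with probability $2^{-\tau}$. Define
$$Z=\sum_{r=0}^\tau\frac1{r!}\,\mathrm D^r\phi(Y_0)[Y_1-Y_0,\dots,Y_r-Y_0].$$
The sampler $H'$ outputs the real part of $Z$, clipped to $[-2P,2P]$ and rounded toward zero. It outputs zero if $Z$ is undefined.

Condition on the event that all $Y_r$ are within $1/(100P)$ of $y$. Then $\phi$ is holomorphic on the ball of radius $1/(2P)$ about $Y_0$. Cauchy's estimate for $(t_1,\dots,t_r)\mapsto\phi(Y_0+\sum_it_iu_i)$, together with $r^r/r!\le e^r$, gives
$$\frac1{r!}\big\|\mathrm D^r\phi(Y_0)[u_1,\dots,u_r]\big\|_\infty\le P(2eP)^r\prod_i\|u_i\|_\infty.$$
The $r$-th term of $Z$ is thus at most $P2^{-r}$, and no clipping occurs.

Under this conditioning the $Y_r$ remain independent. Their common mean $y'$ is within $1/(100P)$ of $y$, and also within $\eta+\mathrm{poly}\cdot2^{-\tau}$ of $y$. By multilinearity, $\mathbb E[Z\mid Y_0]$ is the degree-$\tau$ Taylor polynomial of $\phi$ at $Y_0$, evaluated at $y'$. It differs from $\phi(y')$ by at most $P2^{-\tau}$.

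Cauchy's estimate also gives $\|\phi(y')-\phi(y)\|_\infty\le\mathrm{poly}\cdot\|y'-y\|_\infty$. Rounding, and removing the conditioning, add $\mathrm{poly}\cdot2^{-\tau}$. ∎

#### B.3.3 Sampling an attention head

Suppose every state $h_j$ entering a layer has a sampler bounded by $2B$, with error $\eta=n^{-\omega(1)}$ at every $\xi$. Fix a head and a query position $i$, and discard the masked positions. Write $\sigma_j=h_i^\top W_{ij}h_j$. We build a sampler for (1) in three steps.

*Coarse scores.* Lemma 6 gives a sampler for each $\sigma_j$. Averaging poly many copies gives random circuits $\tilde\sigma_j$ such that, for each fixed $\xi$,
$$|\tilde\sigma_j(\xi)-\sigma_j(\xi)|\le1\quad\text{for all }j,\tag{6}$$
except with probability $(n+1)2^{-\tau}$. Draw these circuits once and treat them as fixed in the next two steps. The accuracy claims in those steps concern inputs $\xi$ that satisfy (6).

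*Selecting a position.* Subtracting $\tilde\sigma_j$ from a fresh sampler for $\sigma_j$ gives a sampler for $\sigma_j-\tilde\sigma_j$. Apply Lemma 6 to the map $(t,h)\mapsto e^t(1,h)$ on the set where $|t|\le1$ and $\|h\|_\infty\le B$. This gives a sampler $H_j$ for $e^{\sigma_j-\tilde\sigma_j}(1,h_j)$.

Draw independent standard Gumbel variables $g_j$, and output $H_J$, where
$$J=\arg\max_j\,(\beta_{ij}+\tilde\sigma_j+g_j)$$
and ties are broken by index. For fixed values of the $g_j$, each pairwise comparison is a function of poly many bits. The event $J=j$ is an AND of comparisons, and selecting $H_J$ takes an OR over $j$. This step therefore adds constant depth.

By the Gumbel-max identity, $\mathbb P(J=j)$ is proportional to $e^{\beta_{ij}+\tilde\sigma_j}$. Hence $H_J$ is a sampler for
$$\sum_j\mathbb P(J=j)\,e^{\sigma_j-\tilde\sigma_j}(1,h_j)=(\zeta,\zeta a_i),$$
where $\zeta\in[e^{-1},e]$ by (6).

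*Normalizing.* Apply Lemma 6 to $(\zeta,z)\mapsto z/\zeta$ on the set where $\zeta\in[e^{-1},e]$ and $\|z\|_\infty\le eB$. This gives a sampler for $a_i$. Its output is bounded by poly even when (6) fails. After averaging over the circuits $\tilde\sigma_j$, its error at every $\xi$ is therefore $n^{O(1)}(\eta+2^{-\tau})$.

#### B.3.4 Completing the proof

Each initial state depends on at most $k$ bits of $\xi$. It therefore has a constant-depth sampler of size $2^{\mathrm{poly}}$ and error $2^{-\tau}$.

In each layer, sample the heads as above and apply Lemma 6 to $\phi_i$. The new samplers are again bounded by $2B$, so the exponents hidden in poly do not grow with the layer. Each layer adds $O(1)$ to the depth, changes size $s$ to $n^{O(1)}(s+2^{\mathrm{poly}})$, and changes error $\eta$ to $n^{O(1)}(\eta+2^{-\tau})$. Since $L\le\ln n$, all errors remain at most $n^{O(L)}2^{-\tau}=n^{-\omega(1)}$.

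Apply Lemma 6 to the readout and multiply by $\mathbf 1_{E_u}$, which depends on at most $k+D$ bits. We obtain a sampler for $(f_a\mathbf 1_{E_u})\circ X$ of depth $O(L)$, size $2^{\mathrm{poly}}$, and error $n^{-\omega(1)}$.

Each realization $H$ of this sampler satisfies $H=-2B+\int_{-2B}^{2B}\mathbf 1\{H>t\}\,dt$. Applying (5) to the indicators gives $\Lambda_2(H)\le\mathrm{poly}^{O(L)}$. Since $\Lambda_2$ is convex, the same bound holds for $\mathbb EH$. The sampler's error changes $\Lambda_2$ by at most $n^2\cdot n^{-\omega(1)}$. Lemma 5 completes the proof. ∎

### B.4 Constructions: Proof of Theorem 2

We use one criterion for all the upper bounds.

**Lemma 7.** *Let $w$ be the leaf of $T^{+j}$ in which $x_1^n$ ends. Suppose all entries of $f$ are at least $n^{-2}$. Suppose also that, on $G$ and for $\theta\in\Theta^\epsilon$, we have $f=q_w+\Delta$ with $|\Delta|=o(1)$ uniformly, and that*
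$$\mathbb E\big[|\Delta|^2\mathbf 1_G\mathbf 1\{\theta\in\Theta^\epsilon\}\big]=o(1/n).$$
*Then $nR_n^\epsilon(f)\to C_j^\epsilon$.*

*Proof.* The event $G^c$ contributes at most $2\ln n\cdot n^{-\omega(1)}$. On $G$, with $p$ the true distribution at $w$,
$$\mathrm{KL}(p\|f)=(1+o(1))\sum_a\frac{(f_a-p_a)^2}{2p_a},\qquad q_w(a)-p_a=(1+o(1))\frac{M_a}{n\mu(w)}.$$
By (M3), each leaf contributes $(A-1+o(1))/(2n)$ when $\Delta=0$. By Cauchy–Schwarz, $\Delta$ changes the total by $o(1/n)$. ∎

Write $s_l$ for the length-$l$ suffix of $x_1^n$, and $q_l=q_{s_l}$. Let $m$ be the length for which $s_m\in\mathcal L(T)$.

#### B.4.1 Statistics collection and part (a)

Embed the start token as zero. Embed every other token as its one-hot vector together with a constant coordinate $1$.

In the first layer, head $r\in\{1,\dots,D\}$ is masked to position $\max(i-r,0)$ and copies its symbol. In the second layer, queries $i\le D$ attend only to position $0$. For $i>D$, head $l\in\{0,\dots,D\}$ attends to the positions $D<j\le i$ with the bilinear score
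$$3\ln n\sum_{r=1}^l\mathbf 1\{x_{j-r}=x_{i+1-r}\},$$
and averages the one-hot vectors of the symbols $x_j$.

At position $n$, the output $\hat q_l$ of head $l$ is always a probability vector. On $G$, the number of matching positions is of order $n$, and each other position has relative weight at most $n^{-3}$. Hence $\hat q_l=q_l+O(1/n)$ on $G$.

The readout $f=(1-1/n)\hat q_D+1/(An)$ satisfies Lemma 7 with $j=D$. This proves (a).

#### B.4.2 ReLU thresholding and part (b)

Let $\delta=\ln^2n/\sqrt n$ and
$$\rho(t)=2(t-\delta)_+-(t-2\delta)_+-2(-t-\delta)_++(-t-2\delta)_+.$$
Then $\rho(t)=0$ for $|t|\le\delta$, and $\rho(t)=t$ for $|t|\ge2\delta$. Also $|\rho(t)-t|\le\delta$ for all $t$. Applying $\rho$ coordinatewise, set
$$y=\hat q_0+\sum_{l=1}^D\rho(\hat q_l-\hat q_{l-1}),\qquad f_a=\frac{(y_a)_++1/n}{\sum_{a'}\big((y_{a'})_++1/n\big)}.$$
This uses two hidden ReLU layers and a normalizing readout. Since $\|y-\hat q_D\|_\infty\le D\delta$, the denominator lies in $[1/2,2]$ for large $n$.

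On $G$, every increment with $l>m$ is $O(\ln n/\sqrt n)$, so $\rho$ deletes it. For $l\le m$, coordinate $a$ of the increment is unchanged unless
$$\Big|\frac{\mu(s_la)}{\mu(s_l)}-\frac{\mu(s_{l-1}a)}{\mu(s_{l-1})}\Big|\le3\delta.\tag{7}$$

The difference in (7) is a rational function on $\Theta_T$, and it is not identically zero. To see this, give the leaves below the node $s_l$ one positive distribution $p$, and give all other leaves a positive distribution $p'$ with $p'_a\ne p_a$. The first ratio is then $p_a$, and the second is a strict mixture of $p_a$ and $p'_a$.

On a bounded set, the region where a fixed nonzero polynomial is $O(\delta)$ has measure $O(\delta^\eta)$ for some $\eta>0$. There are finitely many trees, nodes, and symbols. So the set $Z_n$ of pairs $(T,\theta)$ with $\theta\in\Theta^\epsilon$ for which (7) holds at some non-root node and symbol has prior mass $O(\delta^\eta)$, for some $\eta>0$.

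On $G$ we therefore have $|f-q_m|=O(1/n+\delta\mathbf 1_{Z_n})$. Since $\delta^{2+\eta}=o(1/n)$, Lemma 7 applies with $j=0$. This proves (b).

#### B.4.3 Replacing ReLU by attention: part (c)

Under linear position-wise maps, the state at position $0$ stays zero. Let $z$ be a coordinate of $h_i$. Consider a head masked to $\{0,i\}$, with score $0$ at position $0$ and score $Bz$ at position $i$. This score is bilinear because of the constant coordinate. The head returns $h_i/(1+e^{-Bz})$. One layer can therefore compute $\tanh(Bz/2)$, or $t/(1+e^{-Bz})$ for another coordinate $t$.

To approximate $t_+$ for bounded $t$, set $z_0=t$ and iterate $z_{r+1}=\tanh(Bz_r/2)$, overwriting one coordinate. Each $z_r$ has the sign of $t$. Since $\tanh x\ge\frac12\min(x,1)$ for $x\ge0$,
$$|z_r|\ge\min\big(\tfrac12,\,(B/4)^r|t|\big).$$
Take $r=\lceil2\ln n/\ln(B/4)\rceil$ and output $t/(1+e^{-Bz_r})$. If $|t|<n^{-2}$, the error is less than $n^{-2}$. Otherwise $|z_r|\ge1/2$, and the error is at most $|t|e^{-B/2}=O(n^{-2})$.

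Replace each ReLU in part (b) in this way, running the units of each hidden layer in parallel. The depth is $O(1+\ln n/\ln B)$, and the prediction changes by $O(n^{-2})$. The added $1/n$ keeps its entries above $n^{-2}$, so Lemma 7 still applies. All states and linear coefficients are bounded, and the denominator of the readout is bounded away from zero. The network is therefore an attention-only $(L,B)$-transformer for large $n$. ∎

### B.5 Attaining the Staircase: Proof of Theorem 3(ii)

Choose $\gamma_{j+1}<\gamma'<\min(\gamma,1/2)$ and put $\delta=n^{-\gamma'}$.

**The predictor.** Let $\nu=(n_u(a)/n)_{u\in\mathcal A^D,\,a\in\mathcal A}$. Pass each coordinate through a fixed smooth positive function that is the identity on $[\epsilon^{D+1}/2,1]$. Let $\tilde q_s$ be the conditional distributions computed from the resulting table. They are smooth functions of $\nu$ with bounded derivatives, their entries are bounded below, and they equal $q_s$ on $G$ for large $n$. Write $\tilde q_l=\tilde q_{s_l}$.

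Let $V(s)=\sum_{u,u'}|\tilde q_u-\tilde q_{u'}|^2$, where the sum is over $u,u'\in\mathcal A^D$ ending in $s$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$f=\tilde q_D-\sum_{l=j}^{D-1}\chi\big(V(s_{l-j})/\delta^2\big)\,(\tilde q_{l+1}-\tilde q_l).\tag{8}$$
The factors $\chi(\cdot)$ are nondecreasing in $l$, so $f$ is a convex combination of $\tilde q_j,\dots,\tilde q_D$. Both $\tilde q_l$ and $\tilde q_{l+1}$ are averages of vectors $\tilde q_u$ with $u$ ending in $s_{l-j}$. Hence $|\tilde q_{l+1}-\tilde q_l|^2\le V(s_{l-j})$, and every term of the sum is $O(\delta)$.

**Risk.** Work on $G$. If $l\ge m+j$, then $V(s_{l-j})=O(\ln^2n/n)\le\delta^2$, so the factor equals one. These terms telescope and turn $q_D$ into $q_{\min(D,m+j)}$, which is the estimate in Lemma 7. The remaining terms are of two kinds.

- *Terms with $m\le l<m+j$.* The node $s_{l-j}$ is internal in $T$. The factor vanishes unless all leaf distributions below that node agree within $O(\delta)$, which has prior probability $o(1)$. By (M3), the increment has mean square $O(1/n)$ on $G$, uniformly in $\theta$. The contribution to the mean square of $\Delta$ is thus $o(1/n)$.

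- *Terms with $l<m$.* The $j+1$ nodes $s_{l-j},\dots,s_l$ are all internal, so at least $1+(j+1)(A-1)$ leaves lie below $s_{l-j}$. Within $\Theta^\epsilon$, their distributions agree within $O(\delta)$ with prior probability $O(\delta^{(j+1)(A-1)^2})$. The contribution is thus $O(\delta^{2+(j+1)(A-1)^2})=o(1/n)$.

Lemma 7 gives $nR_n^\epsilon(f)\to C_j^\epsilon$.

**Curvature.** Where $V\le2\delta^2$, we have $\nabla_\nu V=O(\delta)$ and $\nabla^2_\nu V=O(1)$. So for a fixed current context $u$, the function (8) has gradient $O(1)$ and Hessian $O(1/\delta)$ in $\nu$.

Let $X$ be local and put $F=(f_a\mathbf 1_{E_u})\circ X$. Each second-level Fourier coefficient of $F$ is bounded by the largest corresponding mixed difference. Flipping one bit changes $\nu$ by $O(k/n)$. Two bits more than $k+D$ apart change $\nu$ additively. Only the last $k+D$ bits affect $\mathbf 1_{E_u}$. The pairs of bits therefore fall into three groups.

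- The $O(k^2)$ pairs among the last $k+D$ bits contribute $O(1)$ each.
- The $O(nk)$ other pairs that contain one of those bits, or lie within distance $k+D$, contribute $O(k/n)$ each.
- The remaining $O(n^2)$ pairs contribute $O(k^2/(n^2\delta))$ each.

Thus $\Lambda_2(F)=O(k^2/\delta)$. By Lemma 5, $\kappa_\epsilon(f)=O(n^{\gamma'}\ln^4n)=o(n^\gamma)$. ∎
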